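\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Asm}[Th]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\defeq}{\triangleq}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ \ }

\title{Optimal perturbation bounds for coupled Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Markov chain Monte Carlo (MCMC) methods save computation by accepting an error at each step.
When the exact chain contracts in $L^p$ at rate $\rho$, a theorem of Biswas and Mackey bounds the distance between coupled exact and approximate chains, and hence the $p$-Wasserstein bias, by the $L^p$ norm of the one-step error divided by $1-\rho$.
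For $p>1$, however, this can overstate the distance by a factor of order $(1-\rho)^{1/p-1}$.
In this article, we find the best bound that the same assumption allows.
It is built from nested conditional $L^p$ norms, holds on every complete separable metric space, and equals the worst case at each finite time for every error process driven by a countable Markov chain.
We deduce that, for errors dominated by a given law, the bias is at most $e$ times that of a scalar autoregression, and that the constant $e$ is optimal.
For state-dependent errors, only the mean error is amplified by $(1-\rho)^{-1}$, while the $L^p$ error is amplified by $(1-\rho)^{-1/p}$, under an integrability condition which we show cannot be dropped.
We apply the results to coupled Langevin algorithms and to approximate Gibbs samplers, with matching lower bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Accumulation of errors in approximate MCMC}
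Many samplers replace a transition kernel $K_1$, which preserves a target $P$, by a cheaper kernel $K_2$, which preserves some other distribution $Q$.
The difference between one step of $K_1$ and one step of $K_2$ is usually easy to describe.
Perturbation theory turns that description into a bound on the distance between $P$ and $Q$
\citep{mitrophanov,pillai,johndrow,rudolf,durmuseberle}.
Its typical conclusion, reviewed by \citet{survey}, is that the bias is at most the one-step error multiplied by the time which the exact chain needs to forget its initial state.

This product treats all errors with the same $L^p$ norm alike.
Yet the errors made by samplers are often zero at most steps and large at a few, as when a Metropolis rejection is skipped or a discrete variable receives the wrong value.
In Wasserstein distances of order $p>1$, one expects such errors to accumulate much more slowly than a constant drift.
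The difficulty is that contraction is often known only on average, so the large errors might occur exactly on the steps at which the chain expands distances.
In this manuscript, we determine how much harm this dependence can do.

\subsection{Couplings and perturbation bounds}\label{sec:setup}
Throughout, $(\X,c)$ is a complete separable metric space, $p\in(1,\infty)$ and $q\defeq p/(p-1)$.
We write $\|V\|_p\defeq\E[|V|^p]^{1/p}$, and $\mathcal P_p(\X)$ for the distributions on $\X$ with a finite $p$-th moment.
The Wasserstein distance $\W_p(P,Q)$ is the infimum of $\|c(X,Y)\|_p$ over pairs with $X\sim P$ and $Y\sim Q$ \citep{villani}.

We use the coupled chains of \citet{bm}.
Let $\Gamma_1(x,y)$ be a Markov kernel which couples $K_1(x,\cdot)$ with $K_1(y,\cdot)$, and let $\Gamma_\Delta(y)$ be one which couples $K_1(y,\cdot)$ with $K_2(y,\cdot)$.
Starting from a random pair $(X_0,Y_0)$, draw triples $(X_t,Z_t,Y_t)$ so that, given the history $\F_{t-1}$,
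\begin{equation}\label{eq:chain}
(X_t,Z_t)\sim\Gamma_1(X_{t-1},Y_{t-1})\quad\text{and}\quad (Z_t,Y_t)\sim\Gamma_\Delta(Y_{t-1}).
\end{equation}
We call these ingredients a \emph{system}.
The chains $(X_t)$ and $(Y_t)$ have kernels $K_1$ and $K_2$, and their marginals are denoted by $P_t$ and $Q_t$.
Define the distance, the one-step error and its conditional moments by
\[
D_t\defeq c(X_t,Y_t),\qquad \xi_t\defeq c(Z_t,Y_t),\qquad
\Delta_r(y)\defeq\E[c(Z,Y)^r]\ \text{ for }(Z,Y)\sim\Gamma_\Delta(y).
\]
Then $\W_p(P_t,Q_t)\le\|D_t\|_p$.
The coupling upper bound (CUB) of Biswas and Mackey estimates the right side from independent runs, and their instantaneous estimator satisfies $\E[\mathrm{CUB}_{p,t}^p]^{1/p}=\|D_t\|_p$.
Their analysis of this quantity rests on a single hypothesis.

\begin{Asm}[Uniform contraction]\label{asm}
For some $\rho\in(0,1)$ and all $x,y\in\X$, a pair $(X,Z)\sim\Gamma_1(x,y)$ satisfies $\|c(X,Z)\|_p\le\rho\,c(x,y)$.
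\end{Asm}

Under Assump.~\ref{asm}, their main theorem \citep[Thm.~3.7]{bm} states that
\begin{equation}\label{eq:bm}
\|D_t\|_p\le\rho^t\|D_0\|_p+\sum_{i=1}^t\rho^{t-i}\,\E[\Delta_p(Y_{i-1})]^{1/p}.
\end{equation}
At stationarity this gives $\W_p(P,Q)\le\E_Q[\Delta_p]^{1/p}/(1-\rho)$.
Constant errors can attain \eqref{eq:bm}, so a better bound must use more about $\Gamma_\Delta$ than these moments.

The sharper results known to us also assume more about the exact chain.
Local error analysis \citep{milstein,altschuler} uses the linear structure of $\R^d$ and a bound on the increments of the coupling.
Classical martingale inequalities apply if the contraction holds along every path.
\citet{lin} use spatial mixing to obtain Hellinger bounds for Gibbs samplers.
Sec.~\ref{sec:comparison} compares these approaches with ours, which asks nothing of the exact chain beyond Assump.~\ref{asm}.

\subsection{Our contributions}
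In Sec.~\ref{sec:main}, we replace the sum of norms in \eqref{eq:bm} by a nested norm which is never larger (Thm.~\ref{thm:main}).
We then prove that the new bound is optimal (Thm.~\ref{thm:optimal}).
For each error process driven by a countable Markov chain, it equals the supremum of $\W_p(P_t,Q_t)$ over the corresponding contractive systems.
Its limit in $t$ gives the worst stationary bias within a factor of $11$, and this factor tends to $1$ as $p\to\infty$.

Sec.~\ref{sec:properties} makes the bound explicit.
If the errors are stochastically dominated by a variable $\zeta$ with independent copies $\zeta_k$, then
\[
\W_p(P,Q)\le e\,\Big\|\sum_{k\ge0}\rho^k\zeta_k\Big\|_p,
\]
and $e$ is the best absolute constant (Thm.~\ref{thm:ar}).
For arbitrary state-dependent errors and every $s>1$, Thm.~\ref{thm:moment} gives
\begin{equation}\label{eq:headline}
\W_p(P,Q)\le e\,\frac{\|\Delta_1\|_{L^p(Q)}}{1-\rho}
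+\frac32\Big(\frac{ps}{s-1}\Big)^{1-1/p}\Big(\frac{\|\Delta_p\|_{L^s(Q)}}{1-\rho^p}\Big)^{1/p}.
\end{equation}
Both terms are needed, and no bound of this form holds for $s=1$ (Prop.~\ref{prop:endpoint}).
The same section extends the results to general convergence rates and to contraction up to an additive defect.

In Sec.~\ref{sec:applications}, we return to the coupling of two Langevin algorithms with step size $\sigma$, for which Biswas and Mackey remarked that their bound might degenerate as $\sigma\to0$.
We show that \eqref{eq:bm} gives at best order $\sigma^{3/p-1}$, while the true order of $\|D_t\|_p$ is $\sigma^{1+1/p}$.
We also treat approximate Gibbs samplers in the Hamming metric.
Sec.~\ref{sec:discussion} lists what remains open, and the proofs are collected in App.~\ref{app:proofs}.

\section{An optimal upper bound for CUB}\label{sec:main}
The proof of \eqref{eq:bm} separates the last error from everything before it.
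We work backwards in time, and keep each error inside one norm together with the cost of all later errors.
Define functions $v_k:\X\to[0,\infty]$ by
\begin{equation}\label{eq:v}
v_0\defeq0,\qquad v_{k+1}(y)\defeq\big\|\rho^kc(Z,Y)+v_k(Y)\big\|_p\quad\text{for }(Z,Y)\sim\Gamma_\Delta(y).
\end{equation}
They depend only on $p$, $\rho$ and $\Gamma_\Delta$.
Nested power means of this kind are familiar from recursive utility theory \citep{epstein}.

\begin{Th}[Nested CUB upper bound]\label{thm:main}
Under Assump.~\ref{asm}, for all $t\ge0$,
\begin{equation}\label{eq:main}
\|D_t\|_p\le\big\|\rho^tD_0+v_t(Y_0)\big\|_p .
\end{equation}
The right side of \eqref{eq:main} is at most the right side of \eqref{eq:bm}.
\end{Th}

Whenever we discuss stationarity, $P,Q\in\mathcal P_p(\X)$ are invariant distributions of $K_1$ and $K_2$, and $b_t\defeq\|v_t\|_{L^p(Q)}$.

\begin{Cor}[Nested upper bound at stationarity]\label{cor:stationary}
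The sequence $b_t$ is nondecreasing, with a limit $b_\infty\le\E_Q[\Delta_p]^{1/p}/(1-\rho)$.
Under Assump.~\ref{asm}, if $X_0\sim P$ and $Y_0\sim Q$, then
$\W_p(P,Q)\le\limsup_{t\to\infty}\|D_t\|_p\le b_\infty$.
\end{Cor}

\subsection{A stylized example}\label{sec:example}
On the real line, let $K_1$ send $x$ to $\rho x$ and let $K_2$ send $y$ to $\rho y+\zeta$, where $\zeta\ge0$ is in $L^p$.
Then $P=\delta_0$, and with independent copies $\zeta_k$ of $\zeta$,
\begin{equation}\label{eq:ar}
\W_p(P,Q)=\Big\|\sum_{k\ge0}\rho^k\zeta_k\Big\|_p\ge\max\Big\{\frac{\E[\zeta]}{1-\rho},\ \frac{\|\zeta\|_p}{(1-\rho^p)^{1/p}}\Big\}.
\end{equation}
For $p=2$, recursion \eqref{eq:v} reads $v_{k+1}^2=(v_k+\rho^k\E[\zeta])^2+\rho^{2k}\mathrm{Var}(\zeta)$.
The triangle inequality in $\R^2$ and induction give
\begin{equation}\label{eq:p2}
b_\infty\le\frac{\E[\zeta]}{1-\rho}+\Big(\frac{\mathrm{Var}(\zeta)}{1-\rho^2}\Big)^{1/2}.
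\end{equation}
For instance, take $\zeta\sim\mathrm{Bernoulli}(1-\rho)$.
Then $1\le\W_2(P,Q)\le b_\infty<2$ for every $\rho$, whereas \eqref{eq:bm} gives $(1-\rho)^{-1/2}$.

\subsection{Optimality of the nested bound}\label{sec:optimal}
We now prescribe the errors and ask how far apart a contractive system with these errors can drift.
An \emph{error model} consists of a countable set $\mathcal S$, a distribution $\mu$ on $\mathcal S$, and a Markov kernel $\Lambda$ from $\mathcal S$ to $[0,\infty)\times\mathcal S$.
It generates states and errors by $\omega_0\sim\mu$ and $(\zeta_i,\omega_i)\sim\Lambda(\omega_{i-1},\cdot)$.
We require each $\zeta_i$ to be in $L^p$, both under $\mu$ and from each starting state.
Independent errors with any common law in $L^p$ form such a model, with a single state.

Let $\bar v_0\defeq0$ and $\bar v_{k+1}(\omega)\defeq\|\rho^k\zeta+\bar v_k(\omega')\|_p$ for $(\zeta,\omega')\sim\Lambda(\omega,\cdot)$.
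A system \emph{realizes} the model if, for some measurable $\varphi:\X\to\mathcal S$, we have $\varphi(Y_0)\sim\mu$ and $(\xi_i,\varphi(Y_i))\sim\Lambda(\varphi(Y_{i-1}),\cdot)$ given $\F_{i-1}$.
In that case $v_t(Y_0)=\bar v_t(\varphi(Y_0))$ almost surely, by induction on the recursion \eqref{eq:v}.

\begin{Th}[Worst case for prescribed errors]\label{thm:optimal}
Fix $\rho\in(0,1)$ and an error model, and consider the systems which realize it and satisfy Assump.~\ref{asm} with this $\rho$.
\begin{enumerate}
\item[(a)] For all $t\ge1$ and $d>0$, taking suprema over such systems with $D_0=d$,
\[
\sup\W_p(P_t,Q_t)=\sup\|D_t\|_p=\big\|\rho^td+\bar v_t(\omega_0)\big\|_p .
\]
\item[(b)] Suppose that $(\omega_i)$ is irreducible with invariant distribution $\mu$, and that $\E[\zeta_1]>0$.
Taking the supremum over such systems with $X_0\sim P$ and $Y_0\sim Q$, all of which have $b_t=\|\bar v_t(\omega_0)\|_p$,
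\[
\kappa_p\,b_\infty\le\sup\W_p(P,Q)\le b_\infty,\qquad
\kappa_p\defeq\sup_{a\ge1}\frac{(1-e^{-a})^{1+1/p}}{(2p(a+1))^{1/p}} .
\]
Here $\kappa_p>1/11$ for all $p$, and $\kappa_p\to1$ as $p\to\infty$.
\end{enumerate}
\end{Th}

The lower bounds concern the Wasserstein distance itself, so they cannot be avoided by choosing a better coupling.
The systems which approach them expand distances in proportion to the current error plus the cost of future errors.

\section{Properties and Extensions}\label{sec:properties}
Recursion \eqref{eq:v} can rarely be solved in closed form.
This section estimates it by familiar quantities, relaxes Assump.~\ref{asm}, and relates the results to other techniques.

\subsection{Comparison with a scalar autoregression}
Our first estimate shows that the example of Sec.~\ref{sec:example} is the worst one up to a constant, which depends on neither $p$, $\rho$, the error distribution nor the state space.

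\begin{Th}[Comparison with optimal constant]\label{thm:ar}
Suppose that for every $y$, the error $c(Z,Y)$ under $\Gamma_\Delta(y)$ is stochastically dominated by a nonnegative $\zeta\in L^p$.
Let $\zeta_0,\zeta_1,\dots$ be independent copies of $\zeta$.
Then $v_t(y)\le e\,\|\sum_{k<t}\rho^k\zeta_k\|_p$ for all $t$ and $y$.
Hence, under Assump.~\ref{asm},
\begin{equation}\label{eq:e}
\|D_t\|_p\le\rho^t\|D_0\|_p+e\,\Big\|\sum_{k<t}\rho^k\zeta_k\Big\|_p
\quad\text{and}\quad
\W_p(P,Q)\le e\,\Big\|\sum_{k\ge0}\rho^k\zeta_k\Big\|_p .
\end{equation}
Neither inequality in \eqref{eq:e} holds for all $p$ with a constant smaller than $e$.
\end{Th}

The norms on the right are known up to absolute constants for every law of $\zeta$ \citep{latala}.
Together with \eqref{eq:ar}, the theorem therefore determines the order of the worst bias for each dominating law.

\subsection{Interpretable upper bounds for state-dependent errors}
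On unbounded spaces, the errors usually grow with the state and no dominating $\zeta$ exists.
The next result needs none.

\begin{Th}[Explicit CUB upper bounds]\label{thm:moment}
Let $t\ge1$ and $S_t\defeq\sum_{i=1}^t\rho^{t-i}\xi_i$.
\begin{enumerate}
\item[(a)] For every $r\in(p,\infty)$,
\[
\|S_t\|_p\le\|v_t(Y_0)\|_p\le\int_0^\infty\Prob(S_t>u)^{1/p}\,du\le\frac{r}{r-p}\,\|S_t\|_r .
\]
\item[(b)] For every $a>1$ and $s\in(1,\infty]$, with conjugate exponent $s'$,
\[
\|v_t(Y_0)\|_p\le a\sum_{i=1}^t\rho^{t-i}\|\Delta_1(Y_{i-1})\|_p
+C\Big(\sum_{i=1}^t\rho^{p(t-i)}\|\Delta_p(Y_{i-1})\|_s\Big)^{1/p},
\]
where $C\defeq\frac32\big(1+(p-1)s'/\log a\big)^{1/q}$.
\end{enumerate}
Under Assump.~\ref{asm}, adding $\rho^t\|D_0\|_p$ to any of these upper bounds gives an upper bound on $\|D_t\|_p$.
\end{Th}

Part (a) moves the norm in \eqref{eq:bm} outside the sum, at the price of a slightly higher moment.
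Part (b) with $a=e$ and Cor.~\ref{cor:stationary} give \eqref{eq:headline}.
By \eqref{eq:ar}, the right side of \eqref{eq:headline} is attained on the real line for every $\rho$ and every error distribution, up to a factor depending only on $p$ and $s$.

It is natural to hope for $s=1$, which would involve the same moment as \eqref{eq:bm}.
At that endpoint, however, a small mean error gives no improvement over \eqref{eq:bm} at all.

\begin{Prop}[Failure at the endpoint]\label{prop:endpoint}
For all $\rho,\epsilon\in(0,1)$, there is a system on $\R$ which satisfies Assump.~\ref{asm}, has $0<\E_Q[\Delta_p]<\infty$, and has
\[
\|\Delta_1\|_{L^p(Q)}\le\epsilon\,\E_Q[\Delta_p]^{1/p}
\quad\text{and}\quad
\W_p(P,Q)\ge(1-\epsilon)\frac{\E_Q[\Delta_p]^{1/p}}{1-\rho}.
\]
\end{Prop}

\subsection{Weaker forms of contraction}
Some chains contract only after many steps.
\citet[App.~D]{bm} handle rates of the form $C\rho^k$ with a separate multi-step coupling.
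The backward argument covers any rates, including subgeometric ones.
For common random numbers (CRN) couplings, it applies directly to the chain \eqref{eq:chain}.

\begin{Prop}[General convergence rates]\label{prop:rates}
Let $(r_k)_{k\ge0}$ be nonnegative numbers, and define $v_k$ by \eqref{eq:v} with $r_k$ in place of $\rho^k$.
\begin{enumerate}
\item[(a)] If $\W_p(K_1^k(x,\cdot),K_1^k(y,\cdot))\le r_k\,c(x,y)$ for all $k,x,y$, then $\W_p(P_t,Q_t)\le\|r_tD_0+v_t(Y_0)\|_p$.
\item[(b)] Suppose that $X_i=F_i(X_{i-1})$, $Z_i=F_i(Y_{i-1})$ and $Y_i=H_i(Y_{i-1})$, for i.i.d.\ pairs $(F_i,H_i)$ of jointly measurable random maps which are independent of $(X_0,Y_0)$.
If $F^{(k)}\defeq F_k\circ\dots\circ F_1$ satisfies $\|c(F^{(k)}(x),F^{(k)}(y))\|_p\le r_k\,c(x,y)$ for all $k,x,y$, then $\|D_t\|_p\le\|r_tD_0+v_t(Y_0)\|_p$.
\end{enumerate}
The upper bounds on $v_t$ in Thms.~\ref{thm:ar} and \ref{thm:moment} remain valid with $r_k$ in place of $\rho^k$.
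\end{Prop}

Couplings of discrete or accept-reject updates present another obstacle.
They can separate nearby states by a fixed amount with a probability proportional to $c(x,y)$, which may violate Assump.~\ref{asm} even when the first moment contracts.
An additive term accommodates this.

\begin{Prop}[Contraction up to a defect]\label{prop:defect}
Let $\rho\in(0,1)$ and let $B:\X\times\X\to[0,\infty)$ be measurable.
Suppose that $\E[c(X,Z)^p]\le\rho^pc(x,y)^p+B(x,y)$ for all $x,y$ and $(X,Z)\sim\Gamma_1(x,y)$.
Then
\[
\|D_t\|_p\le\big\|\rho^tD_0+v_t(Y_0)\big\|_p+\Big(\sum_{i=1}^t\rho^{p(t-i)}\,\E[B(X_{i-1},Y_{i-1})]\Big)^{1/p}.
\]
This holds whether or not the conditional law of $Z_i$ in \eqref{eq:chain} is $K_1(Y_{i-1},\cdot)$.
\end{Prop}

\subsection{Comparison with alternative perturbation bounds}\label{sec:comparison}

\para{Bounds of order one.}
If $p=1$ in \eqref{eq:v}, the nested norm collapses to the expectation of $S_t$, and \eqref{eq:main} reduces to \eqref{eq:bm}.
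We therefore do not improve the $\W_1$ bounds of \citet{rudolf}.
The gain is specific to $p>1$.

\para{Local error analysis.}
Let $\X=\R^d$ and $p=2$.
Assume in addition that $(X,Z)\sim\Gamma_1(x,y)$ satisfies $\|(X-Z)-(x-y)\|_2\le\chi|x-y|$.
The standard local error theorem \citep[Thm.~1.1]{altschuler} then gives a bias of order
\[
\frac{\mathcal E_{\rm weak}+\chi\,\mathcal E_{\rm strong}}{1-\rho}+\frac{\mathcal E_{\rm strong}}{(1-\rho)^{1/2}},
\]
where $\mathcal E_{\rm weak}$ and $\mathcal E_{\rm strong}$ measure $|\E[Y-Z]|$ and $\|Y-Z\|_2$.
If $\chi$ is of order one, as it is when a single direction relaxes in one step, this is no better than \eqref{eq:bm}.
Our bounds do not involve $\chi$.
On the other hand, $\mathcal E_{\rm weak}$ detects cancellation between error vectors, which their lengths do not reveal.

Prop.~\ref{prop:defect} combines the two approaches.
Let $Z^*$ be any intermediate point such that the conditional law of $(Z,Z^*,Y)$ depends only on $y$, and now let $\mathcal E_{\rm weak}$ and $\mathcal E_{\rm strong}$ refer to $Z^*-Z$.
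Expanding the square and using Young's inequality, as in the usual proof of the local error theorem, gives
\[
\E[|X-Z^*|^2]\le\rho\,|x-y|^2+\mathcal E_{\rm strong}^2+\frac{(\mathcal E_{\rm weak}+\chi\,\mathcal E_{\rm strong})^2}{\rho(1-\rho)} .
\]
So Prop.~\ref{prop:defect} applies with rate $\rho^{1/2}$ and with $Z^*$ in place of $Z$.
The choice $Z^*=Y$ recovers the local error bound, and other choices pass part of the error to the nested norm.

\para{Moment inequalities.}
For nonnegative adapted variables $\eta_i$, the Burkholder--Rosenthal inequality \citep{burkholder,hitczenko} states that
\[
\Big\|\sum_i\eta_i\Big\|_p\le C_p\Big(\Big\|\sum_i\E[\eta_i\mid\F_{i-1}]\Big\|_p+\Big(\sum_i\E[\eta_i^p]\Big)^{1/p}\Big).
\]
If the contraction holds almost surely, then $D_t\le\rho^tD_0+S_t$, and this inequality gives a bound like Thm.~\ref{thm:moment}(b) even for $s=1$.
Prop.~\ref{prop:endpoint} shows that contraction on average cannot be reduced to that case.
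\citet[Thm.~5]{damek} obtain two-sided moment bounds for perpetuities with i.i.d.\ coefficients, with constants that depend on the law of the random multiplier.
Our constants are uniform over all adapted multipliers.

\para{The approach of Lin et al.}
For Gibbs samplers which satisfy block factorization of entropy, \citet{lin} show that local errors accumulate in Hellinger distance like the square root of the relaxation time.
That gain comes from the spatial structure of the target and concerns a different distance, so the two sets of results are complementary.

\section{Applications}\label{sec:applications}
We consider two couplings whose errors vanish at most steps.

\subsection{Unadjusted and Metropolis-adjusted Langevin algorithms}
Let $\pi\propto e^{-V}$ on Euclidean $\R^d$, where $V\in C^3$ has bounded third derivatives and $mI\preceq\nabla^2V\preceq LI$ with $m>0$.
The unadjusted Langevin algorithm (ULA) moves from $x$ to $x-\frac{\sigma^2}{2}\nabla V(x)+\sigma G$, with $G$ standard Gaussian.
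The Metropolis-adjusted algorithm (MALA) accepts or rejects this move so as to preserve $\pi$.
As in \citet[App.~C]{bm}, ULA plays the role of the contractive kernel $K_1$, MALA plays that of $K_2$, and $X_t$, $Z_t$ and $Y_t$ share the same $G$.

\begin{Prop}[Exact order of CUB for ULA and MALA]\label{prop:mala}
Let $X_0=Y_0\sim\pi$.
There are constants $c_1,c_2,\sigma_0>0$, depending only on $p$ and $V$, such that for all $\sigma\in(0,\sigma_0]$,
\[
c_1\sigma^{1+1/p}\le\liminf_{t\to\infty}\|D_t\|_p\le\sup_{t\ge0}\|D_t\|_p\le c_2\sigma^{1+1/p}.
\]
For every $\rho$ satisfying Assump.~\ref{asm}, the limit of the right side of \eqref{eq:bm} is at least $c_1\sigma^{3/p-1}$.
\end{Prop}

For $p=2$ the guarantee improves from $\sigma^{1/2}$ to $\sigma^{3/2}$.
For $p>3$, bound \eqref{eq:bm} diverges as $\sigma\to0$, although $\|D_t\|_p$ tends to zero.
The exponent for $p=2$ agrees with the strong order $3/4$ in the time step $\sigma^2/2$, which \citet{bourabee} proved for MALA on finite time intervals.
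Since ULA contracts almost surely here, the upper bound could also be derived from the Burkholder--Rosenthal inequality.
That route is unavailable in the next example.

\subsection{Approximate Gibbs samplers}
Let $\X=\mathcal A^n$ for a finite set $\mathcal A$, with the Hamming metric.
The kernel $K_1$ picks a site $j$ uniformly and redraws its value from $\pi_j(\cdot\mid x)$, while $K_2$ uses an approximation $\tilde\pi_j(\cdot\mid x)$.
Assume a Dobrushin-type condition and an accuracy condition: for some $\alpha\in[0,1)$, some $\epsilon\in[0,1]$ and all $x,y$,
\[
\sum_{j=1}^n d_{\rm TV}\big(\pi_j(\cdot\mid x),\pi_j(\cdot\mid y)\big)\le\alpha\,c(x,y),\qquad
\frac1n\sum_{j=1}^n d_{\rm TV}\big(\pi_j(\cdot\mid y),\tilde\pi_j(\cdot\mid y)\big)\le\epsilon .
\]
Let $\Gamma_1$ and $\Gamma_\Delta$ update a common site and couple the new values maximally.

\begin{Prop}[CUB for approximate Gibbs samplers]\label{prop:gibbs}
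If $X_0=Y_0$, then $\sup_t\|D_t\|_p\le C\big(n\epsilon+(n\epsilon)^{1/p}\big)$, where $C$ depends only on $p$ and $\alpha$.
\end{Prop}

This order is optimal for all $n$ and $\epsilon$.
If $\pi_j=\delta_0$ and $\tilde\pi_j=\mathrm{Bernoulli}(\epsilon)$, then $\W_p(P,Q)$ is the $L^p$ norm of a $\mathrm{Binomial}(n,\epsilon)$ variable, which is at least $\max\{n\epsilon,(n\epsilon)^{1/p}\}$.
In that example Assump.~\ref{asm} forces $\rho\ge1-1/n$, so the limit of \eqref{eq:bm} is at least $n\epsilon^{1/p}$.
To certify a vanishing bias, \eqref{eq:bm} thus requires $\epsilon=o(n^{-p})$, whereas $\epsilon=o(n^{-1})$ suffices.

\section{Discussion}\label{sec:discussion}
We have identified the largest distance that uniform contraction in $L^p$ permits between coupled chains with prescribed errors, and have given explicit estimates of it.
Three matters are left open.

\textit{The exact stationary worst case.}
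Thm.~\ref{thm:optimal} is exact at each finite time, but its stationary form loses the factor $\kappa_p$, because our extremal systems are tuned to one observation time.
Closing the gap amounts to solving an average-reward control problem.

\textit{The comparison constant for fixed $p$.}
Our examples approach the constant $e$ in Thm.~\ref{thm:ar} only as $p\to\infty$.
For $p=2$, inequality \eqref{eq:p2} shows that $\sqrt2$ suffices.
We do not know the best constant for any fixed $p>1$.

\textit{Particular samplers.}
Optimality in the worst case does not make a coupling tight for a given pair of chains.
In the setting of Prop.~\ref{prop:mala}, the $\W_2$ bias of ULA is $O(\sigma^2)$ \citep{durmusmoulines}, so the CRN coupling itself overstates it by a factor of at least order $\sigma^{-1/2}$.
It would be useful to find a practical coupling that absorbs rejections more quickly.

\begin{thebibliography}{99}

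\bibitem[Altschuler and Chewi(2024)]{altschuler}
J.~M. Altschuler and S.~Chewi.
Shifted composition III: Local error framework for KL divergence.
arXiv:2412.17997, 2024.

\bibitem[Biswas and Mackey(2021)]{bm}
N.~Biswas and L.~Mackey.
Bounding Wasserstein distance with couplings.
arXiv:2112.03152, 2021.

\bibitem[Bou-Rabee and Vanden-Eijnden(2010)]{bourabee}
N.~Bou-Rabee and E.~Vanden-Eijnden.
Pathwise accuracy and ergodicity of Metropolized integrators for SDEs.
\emph{Communications on Pure and Applied Mathematics}, 63:655--696, 2010.

\bibitem[Burkholder(1973)]{burkholder}
D.~L. Burkholder.
Distribution function inequalities for martingales.
\emph{Annals of Probability}, 1:19--42, 1973.

\bibitem[Damek et~al.(2014)]{damek}
E.~Damek, R.~Lata{\l}a, P.~Nayar, and T.~Tkocz.
Two-sided bounds for $L_p$-norms of combinations of products of independent random variables.
arXiv:1404.0344, 2014.

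\bibitem[Durmus and Eberle(2021)]{durmuseberle}
A.~Durmus and A.~Eberle.
Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension.
arXiv:2108.00682, 2021.

\bibitem[Durmus and Moulines(2019)]{durmusmoulines}
A.~Durmus and \'E.~Moulines.
High-dimensional Bayesian inference via the unadjusted Langevin algorithm.
\emph{Bernoulli}, 25:2854--2882, 2019.

\bibitem[Epstein and Zin(1989)]{epstein}
L.~G. Epstein and S.~E. Zin.
Substitution, risk aversion, and the temporal behavior of consumption and asset returns: A theoretical framework.
\emph{Econometrica}, 57:937--969, 1989.

\bibitem[Gurvits(2008)]{gurvits}
L.~Gurvits.
Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all.
\emph{Electronic Journal of Combinatorics}, 15:R66, 2008.

\bibitem[Hitczenko(1990)]{hitczenko}
P.~Hitczenko.
Best constants in martingale version of Rosenthal's inequality.
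\emph{Annals of Probability}, 18:1656--1668, 1990.

\bibitem[Jacod and Shiryaev(2003)]{jacod}
J.~Jacod and A.~N. Shiryaev.
\emph{Limit Theorems for Stochastic Processes}.
Springer, second edition, 2003.

\bibitem[Johndrow and Mattingly(2017)]{johndrow}
J.~E. Johndrow and J.~C. Mattingly.
Error bounds for approximations of Markov chains used in Bayesian sampling.
arXiv:1711.05382, 2017.

\bibitem[Kesten(1973)]{kesten}
H.~Kesten.
Random difference equations and renewal theory for products of random matrices.
\emph{Acta Mathematica}, 131:207--248, 1973.

\bibitem[Lata{\l}a(1997)]{latala}
R.~Lata{\l}a.
Estimation of moments of sums of independent real random variables.
\emph{Annals of Probability}, 25:1502--1513, 1997.

\bibitem[Lin et~al.(2026)]{lin}
N.~Lin, A.~Smith, and Y.~Q. Zhao.
Second-order perturbation bounds for Gibbs samplers under strong spatial mixing.
arXiv:2609.13495, 2026.

\bibitem[Milstein and Tretyakov(2021)]{milstein}
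G.~N. Milstein and M.~V. Tretyakov.
\emph{Stochastic Numerics for Mathematical Physics}.
Springer, second edition, 2021.

\bibitem[Mitrophanov(2005)]{mitrophanov}
A.~Yu. Mitrophanov.
Sensitivity and convergence of uniformly ergodic Markov chains.
\emph{Journal of Applied Probability}, 42:1003--1014, 2005.

\bibitem[Pillai and Smith(2014)]{pillai}
N.~S. Pillai and A.~Smith.
Ergodicity of approximate MCMC chains with applications to large data sets.
arXiv:1405.0182, 2014.

\bibitem[Rudolf and Schweizer(2018)]{rudolf}
D.~Rudolf and N.~Schweizer.
Perturbation theory for Markov chains via Wasserstein distance.
\emph{Bernoulli}, 24:2610--2639, 2018.

\bibitem[Rudolf et~al.(2024)]{survey}
D.~Rudolf, A.~Smith, and M.~Quiroz.
Perturbations of Markov chains.
arXiv:2404.10251, 2024.

\bibitem[Villani(2009)]{villani}
C.~Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\end{thebibliography}

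\appendix

\section{Proofs}\label{app:proofs}

\subsection{Nested upper bound proofs}

\paragraph{Technical results.}
Write $\|V\|_{p|i}\defeq\E[|V|^p\mid\F_i]^{1/p}$.
For a nonnegative adapted sequence $\eta=(\eta_1,\dots,\eta_t)$, define variables with values in $[0,\infty]$ by
\[
N_t\defeq0,\qquad N_{i-1}\defeq\|\eta_i+N_i\|_{p|i-1},\qquad \N(\eta)\defeq\|N_0\|_p .
\]
By \eqref{eq:chain}, \eqref{eq:v} and backward induction,
\begin{equation}\label{eq:identify}
\eta_i=\rho^{t-i}\xi_i\ \text{ for all }i
\quad\Longrightarrow\quad
N_i=v_{t-i}(Y_i)\ \text{ and }\ \N(\eta)=\|v_t(Y_0)\|_p .
\end{equation}

\begin{Lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\N$ is monotone, positively homogeneous, subadditive and continuous along increasing limits.
Moreover, $\N(\eta)\le\sum_i\|\eta_i\|_p$.
\item[(b)] Let $R_i$ and $U_i$ be nonnegative and adapted, with $R_i\le U_i+\xi_i$ and $\|U_i\|_{p|i-1}\le\rho R_{i-1}$ for $i\ge1$.
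Then $\|R_t\|_p\le\|\rho^tR_0+v_t(Y_0)\|_p$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Each $N_i$ has the four properties, by backward induction with the conditional forms of Minkowski's inequality and of monotone convergence.
If $\eta_i$ is the only nonzero entry, then $\N(\eta)=\|\eta_i\|_p$ by the tower property.
Subadditivity gives the last claim.

(b) Take $\eta$ as in \eqref{eq:identify}.
The conditional Minkowski inequality gives
\[
\|\rho^{t-i}R_i+N_i\|_{p|i-1}
\le\rho^{t-i}\|U_i\|_{p|i-1}+\|\eta_i+N_i\|_{p|i-1}
\le\rho^{t-i+1}R_{i-1}+N_{i-1}.
\]
Hence $\|\rho^{t-i}R_i+N_i\|_p$ is nonincreasing in $i$.
Compare $i=t$ with $i=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: Nested CUB upper bound]
Apply Lemma~\ref{lem:basic}(b) with $R_i=D_i$ and $U_i=c(X_i,Z_i)$.
Its hypotheses are the triangle inequality and Assump.~\ref{asm}.
The comparison with \eqref{eq:bm} follows from Minkowski's inequality, \eqref{eq:identify} and Lemma~\ref{lem:basic}(a), since $\E[\xi_i^p]=\E[\Delta_p(Y_{i-1})]$.
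\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stationary}: Nested upper bound at stationarity]
By \eqref{eq:v}, $v_{t+1}^p\ge K_2(v_t^p)$.
Integrating against $Q$ gives $b_{t+1}\ge b_t$.
The bound on $b_\infty$ follows from Lemma~\ref{lem:basic}(a).
Finally, $X_t\sim P$, $Y_t\sim Q$ and $\|D_0\|_p<\infty$, so we may let $t\to\infty$ in $\W_p(P,Q)\le\|D_t\|_p\le\rho^t\|D_0\|_p+b_t$.
\end{proof}

\subsection{Optimality proofs}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}: Worst case for prescribed errors]
The upper bounds are Thm.~\ref{thm:main} and Cor.~\ref{cor:stationary}.
For the lower bounds, fix $t\ge1$ and $\epsilon>0$.

\emph{The system.}
Let $J\defeq\mathcal S\times\{0,\dots,2t-1\}$, whose second coordinate serves as a clock.
Let $\X$ consist of the rays $\{j\}\times[0,\infty)$, $j\in J$, with their endpoints identified as one point $o$.
The distance from $(j,x)$ to $(\tilde\jmath,\tilde x)$ is $|x-\tilde x|$ if $j=\tilde\jmath$, and $x+\tilde x$ otherwise.
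This space is isometric to a closed subset of $\ell^1(J)$, so it is complete and separable.
We regard $o$ as the point $(j_*,0)$ for one fixed $j_*$.

Define $u_0\defeq\epsilon$ and $u_{k+1}(\omega)\defeq\|\rho^k\zeta+u_k(\omega')\|_p$ for $(\zeta,\omega')\sim\Lambda(\omega,\cdot)$.
By induction, $\max\{\epsilon,\bar v_k\}\le u_k\le\bar v_k+\epsilon<\infty$.
Independently for each $j=(\omega,\ell)$, draw $(\zeta^j,\omega')\sim\Lambda(\omega,\cdot)$, put $j'\defeq(\omega',\,\ell+1\bmod 2t)$, and set
\[
A^j\defeq
\begin{cases}
\rho\,\dfrac{\rho^k\zeta^j+u_k(\omega')}{u_{k+1}(\omega)}\ \text{ with }k=t-1-\ell, & \ell<t,\\[2mm]
\rho, & \ell\ge t.
\end{cases}
\]
In both cases $A^j>0$ and $\|A^j\|_p=\rho$.
Define random maps
\[
F(j,x)\defeq(j',A^jx),\qquad H(j,x)\defeq(j',A^jx+\zeta^j).
\]
With independent copies $(F_i,H_i)$, let $X_i=F_i(X_{i-1})$, $Z_i=F_i(Y_{i-1})$ and $Y_i=H_i(Y_{i-1})$.

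The map $F$ multiplies distances within ray $j$ by $A^j$.
It sends points $(j,x)$ and $(\tilde\jmath,\tilde x)$ on different rays to points at distance at most $A^jx+A^{\tilde\jmath}\tilde x$, whose $L^p$ norm is at most $\rho(x+\tilde x)$.
So Assump.~\ref{asm} holds.
Also $F(o)=o$.

Write $Y_i=((\omega_i,\ell_i),R_i)$, and let $A_i$ and $\zeta_i$ be the multiplier and error used by $Y$ at step $i$.
Then $R_i=A_iR_{i-1}+\zeta_i$ and $\xi_i=\zeta_i$.
If $R_0>0$, the chain $Y$ never visits $o$.
If also $\omega_0\sim\mu$, the system therefore realizes the model, with $\varphi(Y_i)=\omega_i$.

When $\ell_0=0$, the definition of $A_i$ gives, for $1\le i\le t$,
\[
\rho^{t-i}R_i+u_{t-i}(\omega_i)=\frac{A_i}{\rho}\Big(\rho^{t-i+1}R_{i-1}+u_{t-i+1}(\omega_{i-1})\Big).
\]
As $\|A_i/\rho\|_{p|i-1}=1$, it follows that
\begin{equation}\label{eq:equality}
\|R_t+\epsilon\|_p=\|\rho^tR_0+u_t(\omega_0)\|_p\ge\|\rho^tR_0+\bar v_t(\omega_0)\|_p .
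\end{equation}

\emph{Part (a).}
Take $X_0=o$, $\ell_0=0$, $R_0=d$ and $\omega_0\sim\mu$.
Then $P_t=\delta_o$, so $\W_p(P_t,Q_t)=\|D_t\|_p=\|R_t\|_p$.
Apply \eqref{eq:equality} and let $\epsilon\to0$.

\emph{Part (b).}
Extend $(\zeta_i,\omega_i)$ to a stationary chain indexed by $\mathbb Z$.
Let $\ell_0$ be uniform and independent of it, and let $\ell_i=\ell_0+i\bmod 2t$.
These variables determine the multipliers $A_i$.
Put
\[
R_i\defeq\sum_{n\le i}\zeta_nA_{n+1}\cdots A_i .
\]
The term with index $n$ has $L^p$ norm $\rho^{i-n}\|\zeta_1\|_p$, so $R_i\in L^p$.
By stationarity, recurrence and $\E[\zeta_1]>0$, the event that $\zeta_n=0$ for all $n\le i$ has probability zero, so $R_i>0$.
Thus $((\omega_i,\ell_i),R_i)$ is a stationary $K_2$-chain which realizes the model.
Let $Q$ be its marginal and $P=\delta_o$, so that $\W_p(P,Q)=\|R_0\|_p$.

Condition on $\ell_0=t+n$, where $0\le n<t$.
Then the clock was zero at time $-t-n$, and $\omega_{-t-n}\sim\mu$.
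By \eqref{eq:equality}, the conditional $L^p$ norm of $R_{-n}$ is at least $b_t-\epsilon$.
The last $n$ multipliers equal $\rho$, so $R_0\ge\rho^nR_{-n}$.
Hence
\begin{equation}\label{eq:statlower}
\W_p(P,Q)\ge(b_t-\epsilon)\Big(\frac1{2t}\sum_{n<t}\rho^{pn}\Big)^{1/p}.
\end{equation}

To compare $b_t$ with $b_\infty$, split the sequence $(\rho^{t+n-i}\xi_i)_{i\le t+n}$ into its first $n$ and its last $t$ entries.
Lemma~\ref{lem:basic}(a) and stationarity give $b_{t+n}\le\rho^tb_n+b_t$.
Since $b_\infty<\infty$, letting $n\to\infty$ yields $b_t\ge(1-\rho^t)b_\infty$.

Now choose $t=\lceil a/(1-\rho)\rceil$.
Then $\rho^t\le e^{-a}$, $t(1-\rho)\le a+1$, and
\[
\sum_{n<t}\rho^{pn}=\frac{1-\rho^{pt}}{1-\rho^p}\ge\frac{1-e^{-a}}{p(1-\rho)} .
\]
Inserting these estimates in \eqref{eq:statlower} and letting $\epsilon\to0$ proves the lower bound.
The choice $a=1$ and the inequality $4p\le4^p$ give $\kappa_p\ge(1-e^{-1})^2/4>1/11$.
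The choice $a=1+\log p$ gives $\kappa_p\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:endpoint}: Failure at the endpoint]
We use a nearly critical recursion of the type studied by \citet{kesten}.
Fix $\alpha\in(0,1)$ with $\alpha^{1/q}<\epsilon$.
Let $A$ equal $\alpha^{-1/p}$ with probability $\alpha$ and zero otherwise, so that $\|A\|_p=1$ and $\E[A]=\alpha^{1/q}$.
For $\theta\in(\rho,1)$, let $K_1$ send $x$ to $\rho Ax$ and let $K_2$ send $y$ to $\theta Ay+1$, all moves sharing the same $A$.
Then Assump.~\ref{asm} holds, $P=\delta_0$, and $Q$ is the law of $\sum_{k\ge0}\theta^kA_1\cdots A_k$.

Put $W\defeq\W_p(P,Q)$.
Superadditivity of $x\mapsto x^p$ and Minkowski's inequality give $(1-\theta^p)^{-1/p}\le W\le(1-\theta)^{-1}$.
The error from a state $y\ge0$ is $(\theta-\rho)Ay+1$, so
\[
(\theta-\rho)W\le\E_Q[\Delta_p]^{1/p}\le(1-\rho)W+1,\qquad
\|\Delta_1\|_{L^p(Q)}\le\alpha^{1/q}(1-\rho)W+1 .
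\]
As $\theta\uparrow1$ we have $W\to\infty$, and both claims hold for $\theta$ close enough to $1$.
\end{proof}

\subsection{Proofs for the comparison with a scalar autoregression}
The product in the next lemma is the one introduced by \citet{latala}, whose theorem implies the lemma with a larger absolute constant.
The last step of our proof is an elementary inequality which also underlies the capacity method of \citet{gurvits}.

\begin{Lemma}\label{lem:latala}
For independent nonnegative $\eta_1,\dots,\eta_n\in L^p$,
\[
\inf_{w>0}\ w\prod_{k=1}^n\|1+\eta_k/w\|_p\le e\,\Big\|\sum_{k=1}^n\eta_k\Big\|_p .
\]
\end{Lemma}

\begin{proof}
We may assume that $n\ge2$, by appending a zero.
We may also assume that each $\eta_k$ is positive: adding $\delta>0$ to each one increases the left side, and we can let $\delta\to0$ on the right.
The functions
\[
m_k(w)\defeq\frac{\E[\eta_k(w+\eta_k)^{p-1}]}{\E[(w+\eta_k)^p]}\in(0,1)
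\]
are continuous, tend to $1$ as $w\to0$, and tend to $0$ as $w\to\infty$.
Choose $w$ with $\sum_km_k=1$.

Let $\Pi\defeq\prod_k(1+\eta_k/w)$, and let $\tilde\E$ denote expectation under the measure with density $\Pi^p/\E[\Pi^p]$.
Under this measure, the variables $\theta_k\defeq\eta_k/(w+\eta_k)$ are independent with means $m_k$.
Moreover, $(w\Pi)^{-1}\sum_k\eta_k=\sum_k\theta_k\prod_{j\ne k}(1-\theta_j)$.
By Jensen's inequality,
\[
\frac{\|\sum_k\eta_k\|_p}{w\|\Pi\|_p}
=\tilde\E\Big[\Big(\sum_k\theta_k\prod_{j\ne k}(1-\theta_j)\Big)^p\Big]^{1/p}
\ge\prod_j(1-m_j)\sum_k\frac{m_k}{1-m_k}.
\]
By the arithmetic-geometric mean inequality with weights $m_k$, the right side is at least $\prod_k(1-m_k)^{1-m_k}$.
This is at least $e^{-1}$, because $(1-m)\log(1-m)\ge-m$.
Finally, $\|\Pi\|_p=\prod_k\|1+\eta_k/w\|_p$ by independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ar}: Comparison with optimal constant]
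\emph{Upper bound.}
For $w>0$, put $u_0\defeq w$ and $u_{k+1}\defeq\|u_k+\rho^k\zeta\|_p$.
Stochastic domination and induction give $v_k(y)\le u_k$ for all $y$.
As $u_k\ge w$, we have $u_{k+1}\le u_k\|1+\rho^k\zeta/w\|_p$.
Therefore $v_t(y)\le w\prod_{k<t}\|1+\rho^k\zeta_k/w\|_p$, and Lemma~\ref{lem:latala} gives the bound on $v_t$.
Thm.~\ref{thm:main} and Cor.~\ref{cor:stationary} then give \eqref{eq:e}.

\emph{Optimality of the constant.}
The first inequality in \eqref{eq:e} implies the second with the same constant, so it suffices to treat the second.
Fix $\delta\in(0,1)$, and take $\lambda>0$ so large that
\begin{equation}\label{eq:lambda}
\delta e^{-\lambda}\int_0^1\big(e^{(1+\delta)\lambda x}-1\big)\,dx>1 .
\end{equation}
For $\rho$ close to $1$, consider i.i.d.\ $\mathrm{Bernoulli}(\alpha)$ errors with $\alpha\defeq\delta e^{-\lambda}p(1-\rho)$, and put $S\defeq\sum_{k\ge0}\rho^k\zeta_k$.
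Since $e^{\lambda x}-1\le xe^\lambda$ on $[0,1]$, we have $\E[e^{\lambda S}]\le\exp(\alpha e^\lambda/(1-\rho))=e^{\delta p}$.
Since $x^p\le(p/(e\lambda))^pe^{\lambda x}$ for $x\ge0$, it follows that
\begin{equation}\label{eq:Supper}
\|S\|_p\le e^{\delta-1}p/\lambda .
\end{equation}

Put $w\defeq p/((1+\delta)\lambda)$ and $f(x)\defeq(1+x/w)^p-1$.
In this model the $\bar v_k$ are numbers increasing to $b_\infty$.
Suppose that $b_\infty\le w$.
Minkowski's inequality then gives $\bar v_{k+1}-\bar v_k\ge\|w+\rho^k\zeta\|_p-w$.
Summing over $k$ and dividing by $w$,
\begin{equation}\label{eq:contradiction}
1\ge\sum_{k\ge0}\Big(\big(1+\alpha f(\rho^k)\big)^{1/p}-1\Big).
\end{equation}
For fixed $p$ and $\rho\uparrow1$, the summands equal $(1+o(1))\alpha f(\rho^k)/p$, uniformly in $k$.
Because $f$ is increasing, $(1-\rho)\sum_kf(\rho^k)\ge\sum_k(\rho^k-\rho^{k+1})f(\rho^k)\ge\int_0^1f$.
So the right side of \eqref{eq:contradiction} has limit inferior at least $\delta e^{-\lambda}\int_0^1f$.
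As $p\to\infty$, $f(x)$ increases to $e^{(1+\delta)\lambda x}-1$, and by \eqref{eq:lambda} this lower bound eventually exceeds $1$.

Consequently, for each large $p$ and all $\rho$ close enough to $1$, we have $b_\infty>w$.
By \eqref{eq:Supper}, this gives $b_\infty>e^{1-\delta}\|S\|_p/(1+\delta)$.
The systems constructed for Thm.~\ref{thm:optimal}(b) have $\mathrm{Bernoulli}(\alpha)$ errors from every state.
Any valid constant is therefore at least $\kappa_pe^{1-\delta}/(1+\delta)$.
Let $p\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Proofs for state-dependent errors}

\begin{Lemma}\label{lem:dual}
Let $\eta$ be bounded, nonnegative and adapted, with $\N(\eta)>0$.
There are nonnegative adapted $L_0,\dots,L_t$ with $\E[L_0]=1$ and $\E[L_i\mid\F_{i-1}]=1$ such that the martingale $M_i\defeq L_0\cdots L_i$ satisfies
\[
\N(\eta)=\sum_{i=1}^t\E\big[M_i^{1/q}\eta_i\big].
\]
\end{Lemma}

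\begin{proof}
Put $L_0\defeq(N_0/\N(\eta))^p$.
For $i\ge1$, put $L_i\defeq((\eta_i+N_i)/N_{i-1})^p$ where $N_{i-1}>0$, and $L_i\defeq1$ elsewhere.
The conditions on the means hold by the definition of $N_{i-1}$.
As $p/q=p-1$, we also have $\E[L_0^{1/q}N_0]=\N(\eta)$ and $\E[L_i^{1/q}(\eta_i+N_i)\mid\F_{i-1}]=N_{i-1}$.
Hence
\[
\E[M_{i-1}^{1/q}N_{i-1}]=\E[M_i^{1/q}\eta_i]+\E[M_i^{1/q}N_i].
\]
Sum over $i$ and use $N_t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}: Explicit CUB upper bounds]
The first inequality in (a) is Lemma~\ref{lem:basic}(b) with $R_0=0$, $R_i=S_i$ and $U_i=\rho R_{i-1}$.
The last one follows by integrating $\Prob(S_t>u)^{1/p}\le\min\{1,(\|S_t\|_r/u)^{r/p}\}$.
By \eqref{eq:identify} and Thm.~\ref{thm:main}, it remains to show that every nonnegative adapted $\eta$ satisfies
\begin{align}
\N(\eta)&\le\int_0^\infty\Prob\Big(\sum_i\eta_i>u\Big)^{1/p}du,\label{eq:lorentz}\\
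\N(\eta)&\le a\sum_i\big\|\E[\eta_i\mid\F_{i-1}]\big\|_p
+C\Big(\sum_i\big\|\E[\eta_i^p\mid\F_{i-1}]\big\|_s\Big)^{1/p}.\label{eq:rosenthal}
\end{align}
By truncation and Lemma~\ref{lem:basic}(a), we may assume that $\eta$ is bounded and that $\N(\eta)>0$.
Take $L_i$ and $M_i$ from Lemma~\ref{lem:dual}.

\emph{Proof of \eqref{eq:lorentz}.}
Let $\tau_u$ be the first $i\le t$ with $\eta_1+\dots+\eta_i>u$, or $\infty$ if there is none.
It is a stopping time, and $\eta_i=\int_0^\infty\mathbf 1\{\tau_u=i\}\,du$.
Optional stopping gives $\E[M_{\tau_u};\,\tau_u\le t]\le1$.
By Tonelli's theorem and H\"older's inequality,
\[
\N(\eta)=\int_0^\infty\E\big[M_{\tau_u}^{1/q};\,\tau_u\le t\big]\,du\le\int_0^\infty\Prob(\tau_u\le t)^{1/p}\,du,
\]
which is \eqref{eq:lorentz}.

\emph{Proof of \eqref{eq:rosenthal}.}
We control the large values of $L_i$ through the decay of a fractional moment of $M_i$, as in the theory of Hellinger processes \citep[Ch.~IV]{jacod}.
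Let $\gamma\defeq1-1/(ps')\in[1/q,1)$ and $\psi(x)\defeq1-\gamma+\gamma x-x^\gamma$.
The function $\psi$ is nonnegative and convex on $[0,\infty)$, so $\psi(x)\ge\psi'(a^q)(x-a^q)_+$.
Also $(x^{1/q}-a)_+^q\le(x-a^q)_+$.
Hence
\begin{equation}\label{eq:pointwise}
x^{1/q}\le a+\big(\psi(x)/\psi'(a^q)\big)^{1/q}\le a+C\,\psi(x)^{1/q}.
\end{equation}
For the second inequality, note that $\psi'(a^q)=\gamma\big(1-a^{-1/((p-1)s')}\big)$, and use $1/(1-e^{-z})\le1+1/z$ and $\gamma^{-1/q}\le q^{1/q}<3/2$.

Since $\E[\psi(L_i)\mid\F_{i-1}]=1-\E[L_i^\gamma\mid\F_{i-1}]$, the following sum telescopes:
\begin{equation}\label{eq:hellinger}
\sum_{i=1}^t\E\big[M_{i-1}^\gamma\psi(L_i)\big]=\E[M_0^\gamma]-\E[M_t^\gamma]\le1 .
\end{equation}
Apply \eqref{eq:pointwise} with $x=L_i$ in Lemma~\ref{lem:dual} to obtain
\[
\N(\eta)\le a\sum_i\E\big[M_{i-1}^{1/q}\eta_i\big]+C\sum_i\E\big[M_{i-1}^{1/q}\psi(L_i)^{1/q}\eta_i\big].
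\]
In the first sum, condition on $\F_{i-1}$ and use H\"older's inequality with $\E[M_{i-1}]=1$.
This bounds its $i$-th term by $\|\E[\eta_i\mid\F_{i-1}]\|_p$.

In the second sum, write the integrand as $\big(M_{i-1}^\gamma\psi(L_i)\big)^{1/q}\cdot M_{i-1}^{(1-\gamma)/q}\eta_i$.
Apply H\"older's inequality jointly to the sum and the expectation.
By \eqref{eq:hellinger} and $(1-\gamma)p/q=1/(qs')$, the second sum is at most $\big(\sum_i\E[M_{i-1}^{1/(qs')}\eta_i^p]\big)^{1/p}$.
Finally,
\[
\E\big[M_{i-1}^{1/(qs')}\eta_i^p\big]
\le\E\big[M_{i-1}^{1/q}\big]^{1/s'}\big\|\E[\eta_i^p\mid\F_{i-1}]\big\|_s
\le\big\|\E[\eta_i^p\mid\F_{i-1}]\big\|_s ,
\]
by the inequalities of H\"older and Jensen.
\end{proof}

\subsection{Proofs for weaker forms of contraction}

\begin{proof}[Proof of Proposition~\ref{prop:rates}: General convergence rates]
(a) We use the convexity of the optimal transport cost \citep[Thm.~4.8]{villani}: for kernels $K,K'$ and any pair $(U,U')$ with marginals $\nu,\nu'$,
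\[
\W_p(\nu K,\nu'K')\le\big\|\W_p(K(U,\cdot),K'(U',\cdot))\big\|_p .
\]
We claim that $\W_p(K_1^k(y,\cdot),K_2^k(y,\cdot))\le v_k(y)$ for all $y$, which is clear for $k=0$.
If it holds for $k$, the triangle inequality gives
\begin{equation}\label{eq:cross}
\W_p(K_1^k(x,\cdot),K_2^k(y,\cdot))\le r_k\,c(x,y)+v_k(y)\quad\text{for all }x,y.
\end{equation}
Convexity with $(U,U')\sim\Gamma_\Delta(y)$ then gives the claim for $k+1$.
To conclude, use \eqref{eq:cross} for $k=t$ and convexity with $(U,U')=(X_0,Y_0)$.

(b) Put $H^{(k)}\defeq H_k\circ\dots\circ H_1$ and $g_k(x,y)\defeq\|c(F^{(k)}(x),H^{(k)}(y))\|_p$.
The triangle inequality gives $g_k(x,y)\le r_kc(x,y)+g_k(y,y)$.
Conditioning on $(F_1,H_1)$ gives $g_{k+1}(y,y)=\|g_k(F_1(y),H_1(y))\|_p$.
By induction, $g_k(y,y)\le v_k(y)$.
The result follows from $\|D_t\|_p=\|g_t(X_0,Y_0)\|_p$.

For the last statement, \eqref{eq:identify} holds with $\eta_i=r_{t-i}\xi_i$.
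Inequalities \eqref{eq:lorentz} and \eqref{eq:rosenthal}, and the proof of the upper bound in Thm.~\ref{thm:ar}, allow arbitrary nonnegative weights.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defect}: Contraction up to a defect]
Put $\beta_i\defeq B(X_{i-1},Y_{i-1})^{1/p}/\rho$ and $A_i\defeq c(X_i,Z_i)/(D_{i-1}^p+\beta_i^p)^{1/p}$, with $0/0\defeq0$.
By hypothesis, the numerator vanishes almost surely where the denominator does, and $\|A_i\|_{p|i-1}\le\rho$.
Define
\[
R_0\defeq D_0,\quad R_i\defeq A_iR_{i-1}+\xi_i,\qquad
T_0\defeq0,\quad T_i\defeq A_i(T_{i-1}^p+\beta_i^p)^{1/p}.
\]
If $D_{i-1}\le R_{i-1}+T_{i-1}$, the triangle inequality for the $\ell^p$ norm on $\R^2$ gives
\[
D_i\le A_i\big((R_{i-1}+T_{i-1})^p+\beta_i^p\big)^{1/p}+\xi_i\le R_i+T_i .
\]
So $D_t\le R_t+T_t$.
Lemma~\ref{lem:basic}(b) bounds $\|R_t\|_p$ by the first term in the statement.
Iterating $\E[T_i^p]\le\rho^p\E[T_{i-1}^p]+\E[B(X_{i-1},Y_{i-1})]$ bounds $\|T_t\|_p$ by the second.
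We did not use that $Z_i$ has conditional law $K_1(Y_{i-1},\cdot)$.
\end{proof}

\subsection{Proofs for the applications}

\begin{proof}[Proof of Proposition~\ref{prop:mala}: Exact order of CUB for ULA and MALA]
Take $\sigma^2\le\min\{1,1/L\}$.
Below, positive constants $C$ and $c_0$ may change between occurrences and do not depend on $\sigma$ or $t$.
By the Hessian bounds, $U_t\defeq|X_t-Z_t|$ satisfies
\begin{equation}\label{eq:twosided}
(1-L\sigma^2/2)D_{t-1}\le U_t\le(1-m\sigma^2/2)D_{t-1},
\end{equation}
and the same holds from any pair of states.
Thus Assump.~\ref{asm} holds with $\rho=1-m\sigma^2/2$, and every admissible $\rho$ has $1-\rho\le L\sigma^2/2$.

\emph{One-step errors.}
From a state $y$, let $w\defeq\sigma G-\frac{\sigma^2}2\nabla V(y)$ and $z\defeq y+w$.
The error is $|w|$ if MALA rejects $z$, and zero otherwise.
Given $G$, the rejection probability is $(1-e^\lambda)_+\le|\lambda|$, where the log acceptance ratio is
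\[
\lambda=V(y)-V(z)+\tfrac12\langle w,\nabla V(y)+\nabla V(z)\rangle
+\tfrac{\sigma^2}8\big(|\nabla V(y)|^2-|\nabla V(z)|^2\big).
\]
The first three terms form the error of the trapezoidal rule, and equal $\frac12\int_0^1u(1-u)\nabla^3V(y+uw)[w,w,w]\,du$.
The last is at most $\frac{\sigma^2}8L|w|(2|\nabla V(y)|+L|w|)$ in absolute value.
Hence $|\lambda|\le C\sigma^3(1+|y|+|G|)^3$, and as $\sigma\to0$,
\[
\sigma^{-3}\lambda\to\Theta(y,G)\defeq\tfrac1{12}\nabla^3V(y)[G,G,G]-\tfrac14\langle\nabla V(y),\nabla^2V(y)G\rangle .
\]
It follows that the rejection probability from $y$ is at most $C\sigma^3(1+|y|)^3$, and that $\Delta_r(y)\le C\sigma^{r+3}(1+|y|)^{r+3}$ for each $r\ge1$.

For every $t$ we have $Y_t\sim\pi$, and $\pi$ has moments of all orders.
By dominated convergence,
\begin{equation}\label{eq:malalimit}
\sigma^{-p-3}\,\E[\xi_t^p]\to\E\big[|G|^p\max\{-\Theta(Y_0,G),0\}\big]>0 .
\end{equation}
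The limit is positive because $\Theta(y,\cdot)$ is an odd polynomial, whose linear part is nonzero unless $y$ minimizes $V$.
Together with $1-\rho\le L\sigma^2/2$, this proves the claim about \eqref{eq:bm}.

\emph{Upper bound.}
Thm.~\ref{thm:moment}(b) with $a=s=2$ gives
\[
\|D_t\|_p\le C\big(\sigma^4/\sigma^2+(\sigma^{p+3}/\sigma^2)^{1/p}\big)\le C\sigma^{1+1/p}.
\]

\emph{Lower bound.}
Let $I_t$ be the indicator of a rejection at step $t$.
If $I_t=0$, then $D_t=U_t$ and $\xi_t=0$.
If $I_t=1$, then $\xi_t\le D_t+U_t$ gives $D_t^p\ge2^{1-p}\xi_t^p-U_t^p$.
In both cases, by \eqref{eq:twosided},
\[
D_t^p\ge(1-L\sigma^2/2)^pD_{t-1}^p+2^{1-p}\xi_t^p-2D_{t-1}^pI_t .
\]
Condition on $\F_{t-1}$, and then use the Cauchy--Schwarz inequality and the upper bound with exponent $2p$.
This gives $\E[D_{t-1}^pI_t]\le C\sigma^3\|D_{t-1}\|_{2p}^p\le C\sigma^{p+7/2}$.
By \eqref{eq:malalimit}, for all small $\sigma$,
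\[
\E[D_t^p]\ge(1-L\sigma^2/2)^p\,\E[D_{t-1}^p]+c_0\sigma^{p+3}.
\]
Iterating gives $\liminf_t\E[D_t^p]\ge2c_0\sigma^{p+1}/(pL)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}: CUB for approximate Gibbs samplers]
Let $k\defeq c(x,y)$ and $\tau_j\defeq d_{\rm TV}(\pi_j(\cdot\mid x),\pi_j(\cdot\mid y))$.
Under $(X,Z)\sim\Gamma_1(x,y)$, the distance rises by one with probability $u_+$, falls by one with probability $u_-$, and is otherwise unchanged, where
\[
u_+=\frac1n\sum_{j:\,x_j=y_j}\tau_j\le\frac kn,\qquad
u_-=\frac1n\sum_{j:\,x_j\ne y_j}(1-\tau_j),\qquad
u_--u_+\ge\frac{(1-\alpha)k}n .
\]
Also $\Delta_1=\Delta_p\le\epsilon$.
Hence $\E[D_t]\le(1-\frac{1-\alpha}n)\E[D_{t-1}]+\epsilon$, and so $\E[D_t]\le n\epsilon/(1-\alpha)$ for all $t$.

For $k\ge1$, we have $k^p-(k-1)^p\ge k^{p-1}$ and $0\le(k+1)^p-2k^p+(k-1)^p\le C_pk^{p-2}$.
Therefore
\begin{align*}
\E[c(X,Z)^p]-k^p
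&=u_+\big((k+1)^p-2k^p+(k-1)^p\big)-(u_--u_+)\big(k^p-(k-1)^p\big)\\
&\le\frac{C_pk^{p-1}-(1-\alpha)k^p}{n}
\le-\frac{1-\alpha}{2n}\,k^p+\frac{C'k}{n},
\end{align*}
where $C'$ depends only on $p$ and $\alpha$.
The final bound also holds for $k=0$, when $X=Z$.

So Prop.~\ref{prop:defect} applies with $\rho^p=1-\frac{1-\alpha}{2n}$ and $B(x,y)=C'c(x,y)/n$.
By the bound on $\E[D_t]$, its defect term is at most $C(n\epsilon)^{1/p}$.
Since $1-\rho\ge(1-\rho^p)/p$, Thm.~\ref{thm:moment}(b) with $a=2$ and $s=\infty$ bounds $\|v_t(Y_0)\|_p$ by $C(n\epsilon+(n\epsilon)^{1/p})$.
\end{proof}

\end{document}
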